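# Distributional Robustness and Regularization: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

Gao, Chen and Kleywegt proved that, for smooth losses, the worst-case loss over a small Wasserstein ball around the empirical distribution is almost surely the empirical loss plus a gradient-norm penalty, up to a smaller-order error. We determine exactly when this equivalence holds with a bounded penalty. The criterion is a one-sided growth inequality with an integrable coefficient. When it holds, the equivalence is uniform over the radius and, under a pointwise condition met by ReLU networks, over the parameter. When it fails, some data-driven radii make the normalized error unbounded. We also characterize when the error has a prescribed rate. Finally, we find the exact threshold for Sobolev losses with unbounded gradients. In the critical dimension, almost sure equivalence at data-driven radii requires strictly more than equivalence in probability at deterministic radii.

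*Key words:* Wasserstein distance; regularization; strong law of large numbers; nonsmooth losses; Sobolev spaces

## 1. Introduction

In statistical learning one seeks a parameter $\beta\in\mathcal D$ whose loss $\ell_\beta(z)$ is small on average under an unknown distribution $P$ on $\mathbb R^d$. Only the empirical distribution $P_n$ of an i.i.d. sample is available. Distributionally robust stochastic optimization (DRSO) guards against overfitting by solving

$$\min_{\beta\in\mathcal D}\ \sup_{Q:\,W_p(Q,P_n)\le\alpha}\mathbb E_Q[\ell_\beta],$$

where $W_p$ is the $p$-Wasserstein distance. Let $q$ be the conjugate exponent of $p$. Theorem 2 of Gao et al. (2017) states that, for any random radii $\alpha_n\to0$, almost surely

$$\sup_{Q:\,W_p(Q,P_n)\le\alpha_n}\mathbb E_Q[\ell_\beta]=\mathbb E_{P_n}[\ell_\beta]+\alpha_n\|\nabla_z\ell_\beta\|_{P_n,q}+o(\alpha_n).\tag{1}$$

For $p>1$, it concerns one fixed loss with a Hölder continuous gradient. Later work has given other sufficient conditions. Here we give conditions that are also necessary. There are three main results.

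1. **A criterion for asymptotic equivalence.** Let $1<p<\infty$, and consider a continuous loss that is differentiable $P$-almost everywhere, with gradient in $L^q(P)$. Then (1) holds for all random radii if and only if there are $S\in L^q(P)$ and $\lambda\ge0$ such that
$$\ell(z')-\ell(z)\le S(z)\|z'-z\|+\lambda\|z'-z\|^p$$
for $P$-almost every $z$ and all $z'$. The result extends to parametric classes and has counterparts for $p=\infty$ and $p=1$. If $P$ has a density, no differentiability assumption is needed (Section 3.1).

2. **A criterion for each rate.** An error bound $O(\alpha\,\omega(\alpha))$ holds almost surely, for all small radii at once, if and only if one explicit function is integrable. For losses with kinks, the sharp condition is $\int_0dr/\omega(r)<\infty$ (Section 3.2).

3. **The exact threshold for Sobolev losses.** We determine which bounds on the distribution of the gradient norm imply (1) for data with bounded density. We do the same for convergence in probability and for the expansion around $P$ itself. The thresholds differ exactly when $q=d$ (Section 4).

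### 1.1. Related Work

*On first-order expansions.* The closest result for empirical distributions is Gao et al. (2024). It gives finite-sample error bounds for classes of piecewise smooth losses, under conditions on the mass near the kinks and on the complexity of the class.

For a fixed nominal distribution, Bartl et al. (2021) treat continuously differentiable losses with gradients of growth $p-1$, with an extension to certain weakly differentiable losses. Nendel and Sgarabottolo (2022) allow locally Lipschitz losses with a direction of steepest ascent. Fiechtner and Blanchet (2025) prove a parameter-uniform expansion for smooth losses, Lei et al. (2026) treat conic recourse functions, and Sauldubois (2026) obtains higher-order terms. All of these conditions are sufficient ones. Chu (2026) bounds the worst-case loss without smoothness, using growth functions like the one in Definition 2.

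*On the tools.* Our uniform law uses the bracketing argument of Wald (1949). The role of an integrable envelope in a strong law goes back to Maker (1940), and our necessity proofs adapt the Borel–Cantelli converse to Kolmogorov's strong law.

Stein (1981) identified the Lorentz space $L^{d,1}$ as the threshold for almost everywhere differentiability. Lemma 4 is a form of the oscillation estimate of Kauhanen et al. (1999), and Proposition 4 is of the same kind as the rearrangement estimates of Bastero et al. (2000). Luiro (2012) studied the Hopf–Lax semigroup on $W^{1,s}$ with $s>d$, and used fine grids of spikes to show failure for $s\le d$. One of our counterexamples uses that device.

Section 2 collects the duality formulas. Sections 3 and 4 contain the results, Section 5 concludes, and the Appendix proves two auxiliary lemmas.

## 2. Preliminary

**Notation.** The space $\mathbb R^d$ carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We write $B(z,r)$ for a closed ball and $|E|$ for Lebesgue measure. The sample is $z_1,z_2,\dots$, and $Pf$, $P_nf$ denote integrals. The set $\mathcal D$ is a compact metric space, and $(\beta,z)\mapsto\ell_\beta(z)$ is continuous. For a *single loss*, $\mathcal D$ is one point. We omit $\beta$ when it is fixed.

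A limit as $(n,\alpha)\to(\infty,0)$ imposes no relation between $n$ and $\alpha>0$. An almost sure limit of this kind holds along all vanishing radius sequences simultaneously.

**Definition 1 (Normalized worst-case gain).** For $\alpha>0$, let

$$\rho_{n,\beta}(\alpha):=\frac1\alpha\Big(\sup_{Q:\,W_p(Q,P_n)\le\alpha}\mathbb E_Q[\ell_\beta]-P_n\ell_\beta\Big)\in[0,\infty],$$

where $Q$ ranges over distributions for which the expectation is defined.

**Definition 2 (Growth function, slope and penalty).** Let

$$m_\beta(z,r):=\max_{\|y\|\le r}\ell_\beta(z+y)-\ell_\beta(z),\qquad g_\beta(z):=\limsup_{r\downarrow0}\frac{m_\beta(z,r)}r,$$

and let $V_{n,\beta}:=\|g_\beta\|_{L^q(P_n)}$ and $V_\beta:=\|g_\beta\|_{L^q(P)}$.

The function $m$ is jointly continuous, nonnegative and nondecreasing in $r$. Wherever the loss is differentiable, $g_\beta=\|\nabla_z\ell_\beta\|_*$. The uniform version of (1) is therefore

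$$\sup_{\beta}|\rho_{n,\beta}(\alpha_n)-V_{n,\beta}|\to0\ \text{ a.s., for all positive random }\alpha_n\text{ with }\alpha_n\to0\text{ a.s.}\tag{EQ}$$

For $t>0$, define the Hopf–Lax difference quotient

$$\psi_{\beta,t}(z):=q\sup_{u\ge0}\Big\{\frac{m_\beta(z,tu)}t-\frac{u^p}p\Big\}\quad(1<p<\infty),\qquad \psi_{\beta,t}(z):=\frac{m_\beta(z,t)}t\quad(p=\infty).$$

Both $\psi$ and $\rho$ are suprema of continuous functions of the parameter and the data. For $\rho$, this is because bounded random displacements suffice, by monotone convergence. Hence they and their suprema are Borel.

For $1<p<\infty$, put $\Phi(s,a):=s^{1-p}/p+sa/q$. We use the elementary identities

$$\inf_{s>0}\Phi(s,K^q)=K,\qquad q\sup_{u\ge0}\Big\{Ku-\frac{u^p}p\Big\}=K^q,\qquad q\sup_{u\ge0}\Big\{Ku-\frac{u^p}{2p}\Big\}=2^{q-1}K^q.\tag{2}$$

For $K>0$, the infimum is attained at $s=K^{1-q}$. The last expression in braces is nonpositive for $u\ge(2pK)^{q-1}$.

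**Lemma 1.** *Let $p\in(1,\infty]$.*

*(a) If $u_1,\dots,u_n\ge0$ have empirical $p$-norm at most one, then $\rho_n(\alpha)\ge\frac1{n\alpha}\sum_im(z_i,\alpha u_i)$.*

*(b) If $p=\infty$, then $\rho_n(\alpha)=P_n\psi_\alpha$. If $p<\infty$, then*

$$\rho_n(\alpha)=\inf_{s>0}\Phi(s,P_n\psi_{s\alpha}),\qquad P_n\psi_t=q\sup_{u>0}\Big\{u\rho_n(tu)-\frac{u^p}p\Big\}.\tag{3}$$

*(c) If $p<\infty$, $K>0$ and $\rho_n\le K$ on $(0,\varepsilon]$, then for all $t\le\varepsilon(2pK)^{1-q}$ and $u>0$,*

$$u\rho_n(tu)-\frac{u^p}p\le Ku-\frac{u^p}{2p}.$$

*Proof of Lemma 1.* (a) Move each $z_i$ to a maximizer of the loss on $B(z_i,\alpha u_i)$.

(b) The case $p=\infty$ is immediate. For $p<\infty$, strong duality (Blanchet and Murthy 2019, Theorem 1) gives, for every upper semicontinuous loss and $\alpha>0$,

$$\alpha\rho_n(\alpha)=\inf_{\lambda\ge0}\Big\{\lambda\alpha^p+P_n\sup_{r\ge0}\,[m(\cdot,r)-\lambda r^p]\Big\}.$$

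The value at $\lambda=0$ is the limit as $\lambda\downarrow0$. Substituting $\lambda=(s\alpha)^{1-p}/p$ proves the first identity.

Taking $\alpha=tu$ and $s=1/u$ gives "$\ge$" in the second identity. Conversely, let $u_1,\dots,u_n\ge0$ have empirical $p$-norm $u>0$. By (a),

$$u\rho_n(tu)-\frac{u^p}p\ge\frac1n\sum_i\Big(\frac{m(z_i,tu_i)}t-\frac{u_i^p}p\Big).$$

Taking the supremum over the $u_i$ gives "$\le$".

(c) Let $\alpha>\varepsilon$ and $\theta=(\varepsilon/\alpha)^p$. If $Q$ is within distance $\alpha$ of $P_n$, then $\theta Q+(1-\theta)P_n$ is within distance $\varepsilon$. Hence $\rho_n(\alpha)\le(\alpha/\varepsilon)^{p-1}\rho_n(\varepsilon)$. It follows that $\rho_n(\alpha)\le K+K(\alpha/\varepsilon)^{p-1}$ for all $\alpha>0$. Put $\alpha=tu$. □

## 3. Equivalence between Distributional Robustness and Regularization

Section 3.1 characterizes the equivalence, and Section 3.2 characterizes its rate.

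### 3.1. A Criterion for Asymptotic Equivalence

Our criterion is the following growth condition.

**(G)** There is a nonnegative $S\in L^q(P)$ such that, for $P$-almost every $z$ and all $\beta$,

$$m_\beta(z,r)\le S(z)r+\lambda r^p\quad\text{for all }r\ge0\qquad(p<\infty),$$

$$m_\beta(z,r)\le S(z)r\quad\text{for all }r\le\delta\qquad(p=\infty),$$

where $\lambda\ge0$ and $\delta>0$ are constants.

For sufficiency we also use a pointwise assumption.

**(A)** For each $\beta$ and $P$-almost every $z$, $m_{\beta'}(z,r)/r\to g_\beta(z)$ as $\beta'\to\beta$ and $r\downarrow0$.

The null set in (A) may depend on $\beta$. For a single loss, differentiability $P$-almost everywhere implies (A).

**Theorem 1 (Criterion for equivalence).** *Let $p\in(1,\infty]$.*

*(i) If (A) and (G) hold, then $\sup_\beta V_\beta<\infty$ and, almost surely,*

$$\sup_\beta|\rho_{n,\beta}(\alpha)-V_\beta|+\sup_\beta|V_{n,\beta}-V_\beta|\to0\qquad\text{as }(n,\alpha)\to(\infty,0).$$

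*(ii) If (G) fails, there are measurable radii $\alpha_n=\alpha_n(z_1,\dots,z_n)>0$, bounded by a deterministic null sequence, such that*

$$\limsup_{n\to\infty}\ \sup_\beta\rho_{n,\beta}(\alpha_n)=\infty\quad\text{almost surely.}$$

*Thus, under (A), condition (G) holds if and only if (EQ) holds and $\sup_\beta V_{n,\beta}$ is almost surely bounded in $n$. In particular, for a single loss satisfying (A) and $V<\infty$, (EQ) is equivalent to (G).*

**Remark 1.** For a single loss and absolutely continuous $P$, assumption (A) can be deleted. Indeed, (G) makes $g$ finite almost everywhere, which implies (A) by Lemma 3(a). The criterion then applies to every continuous loss.

We first restate (G) in terms of $\psi$, and then prove upper and lower bounds.

**Lemma 2.** *Let $\Psi_\delta:=\sup_\beta\sup_{0<t\le\delta}\psi_{\beta,t}$. Then (G) holds if and only if $P\Psi_\delta<\infty$ for some $\delta>0$.*

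*Proof of Lemma 2.* For $p=\infty$ this is the definition, so let $p<\infty$. If (G) holds and $\lambda t^{p-1}\le1/(2p)$, then

$$\frac{m_\beta(z,tu)}t-\frac{u^p}p\le S(z)u-\frac{u^p}{2p}.\tag{4}$$

Hence $\psi_{\beta,t}\le2^{q-1}S^q$ by (2).

Conversely, put $S=(1+\Psi_\delta)^{1/q}$. For $t\le\delta$, the definition of $\psi$ gives

$$m_\beta(z,r)\le\frac{r^p}{pt^{p-1}}+\frac{tS(z)^q}q.$$

If $0<rS(z)^{1-q}\le\delta$, take $t=rS(z)^{1-q}$ to get $m_\beta(z,r)\le S(z)r$. If $rS(z)^{1-q}>\delta$, take $t=\delta$ to get $m_\beta(z,r)\le r^p/(p\delta^{p-1})+S(z)r/q$. □

**Proposition 1 (Upper bound).** *Assume (A) and (G). For each $\beta$ and $\eta>0$, there is a neighborhood $U$ of $\beta$ such that almost surely*

$$\limsup_{(n,\alpha)\to(\infty,0)}\ \sup_{\beta'\in U}\max\{\rho_{n,\beta'}(\alpha),V_{n,\beta'},V_{\beta'}\}\le V_\beta+\eta.$$

*Proof of Proposition 1.* Let $U_k$ be the open ball of radius $1/k$ around $\beta$, and set

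$$b_k(z):=\sup_{\beta'\in U_k,\ 0<t\le1/k}\max\big\{\psi_{\beta',t}(z),\,(m_{\beta'}(z,t)/t)^q\big\}.$$

Then $g_{\beta'}^q\le b_k$ for $\beta'\in U_k$. By (G) and Lemma 2, $b_k$ is integrable for large $k$.

We claim that $b_k\downarrow g_\beta^q$ almost everywhere. For $p=\infty$ this is (A). For $p<\infty$ and small $t$, inequality (4) restricts the supremum defining $\psi_{\beta',t}(z)$ to $u\le(2pS(z))^{q-1}$. On this range, $m_{\beta'}(z,tu)/t\to ug_\beta(z)$ uniformly by (A). The claim follows from (2). Consequently $Pb_k\to V_\beta^q$.

For $p<\infty$, choose $s$ and then $k$ so that $\Phi(s,Pb_k)<V_\beta+\eta$. For $\beta'\in U_k$ and $s\alpha\le1/k$, formulas (2) and (3) give

$$\max\{\rho_{n,\beta'}(\alpha),V_{n,\beta'}\}\le\Phi(s,P_nb_k),\qquad V_{\beta'}\le\Phi(s,Pb_k).$$

The strong law for $b_k$ finishes the proof. For $p=\infty$, replace $\Phi(s,a)$ by $a$ and take $s=1$. □

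**Proposition 2 (Lower bound).** *Assume (A) and $V_\beta<\infty$. For each $\eta>0$, there is a neighborhood $U$ of $\beta$ such that almost surely*

$$\liminf_{(n,\alpha)\to(\infty,0)}\ \inf_{\beta'\in U}\min\{\rho_{n,\beta'}(\alpha),V_{n,\beta'},V_{\beta'}\}\ge V_\beta-\eta.$$

*Proof of Proposition 2.* Let $a_k(z):=\inf\{m_{\beta'}(z,r)/r:\beta'\in U_k,\ 0<r\le1/k\}$. Then $a_k\le g_{\beta'}$ for $\beta'\in U_k$, and $a_k\uparrow g_\beta$ almost everywhere. By $L^p$–$L^q$ duality and monotone convergence, there are a bounded Borel function $u\ge0$ and an index $k$ with

$$\|u\|_{L^p(P)}<1,\qquad P(ua_k)>V_\beta-\eta.$$

Almost surely, $\|u\|_{L^p(P_n)}\le1$ for large $n$. For such $n$, for $\beta'\in U_k$ and for $\alpha\sup u\le1/k$, Lemma 1(a) gives $\rho_{n,\beta'}(\alpha)\ge P_n(ua_k)$. Hölder's inequality gives $V_{n,\beta'}\ge P_n(ua_k)$ and $V_{\beta'}\ge P(ua_k)$. Apply the strong law to $ua_k$. □

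*Proof of Theorem 1.* (i) Condition (G) gives $g_\beta\le S$, so $\sup_\beta V_\beta<\infty$. Fix $\eta>0$, and cover $\mathcal D$ by finitely many neighborhoods on which both propositions hold. Almost surely, each of the two suprema in (i) then has limit superior at most $2\eta$. Let $\eta\to0$ along a sequence.

(ii) Put $T_{n,k}:=\sup_\beta\sup_{\alpha\le1/k}\rho_{n,\beta}(\alpha)$. Since $\alpha\rho_{n,\beta}(\alpha)$ is nondecreasing, rational $\alpha$ suffice in this supremum.

By Lemma 1(b), (c) and (2), there is a deterministic $\delta_k>0$ such that $T_{n,k}\le k$ implies $P_n\psi_{\beta,t}\le2^{q-1}k^q$ for all $\beta$ and $t\le\delta_k$. Since $\psi\ge0$, it follows that

$$T_{n,k}\le k\quad\Longrightarrow\quad\Psi_{\delta_k}(z_n)\le2^{q-1}k^q\,n.$$

By Lemma 2, $P\Psi_{\delta_k}=\infty$. The second Borel–Cantelli lemma shows that the right-hand inequality fails infinitely often. Thus, for each $k$, almost surely $T_{n,k}>k$ for infinitely many $n$.

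Choose deterministic $1=n_1<n_2<\cdots$ such that, with probability at least $1-2^{-k}$, some $n\in[n_k,n_{k+1})$ has $T_{n,k}>k$. For $n$ in this block, let $\alpha_n$ be the first element of a fixed enumeration of $\mathbb Q\cap(0,1/k]$ with $\sup_\beta\rho_{n,\beta}(\alpha_n)>k$. If there is none, put $\alpha_n=1/k$. By the first Borel–Cantelli lemma, almost surely all but finitely many blocks contain an index with $\sup_\beta\rho_{n,\beta}(\alpha_n)>k$. □

The theorem of Gao et al. (2017) does not require $V<\infty$. The next corollary covers that case as well.

**Corollary 1.** *Let $p\in(1,\infty]$, and let a single loss be differentiable $P$-almost everywhere. Suppose that*

$$e(z,r):=\max_{\|y\|\le r}|\ell(z+y)-\ell(z)-\langle\nabla\ell(z),y\rangle|$$

*satisfies (G) in place of $m$. Then $\rho_n(\alpha)-V_n\to0$ almost surely as $(n,\alpha)\to(\infty,0)$, even if $V=\infty$.*

*Proof of Corollary 1.* Define $\psi^e_t$ from $e$ as $\psi_t$ was defined from $m$. Since $e(z,r)/r\to0$, the proof of Proposition 1 shows that $\sup_{t\le1/k}\psi^e_t\downarrow0$ in $L^1(P)$. For $p=\infty$, conclude from $|\rho_n(\alpha)-V_n|\le P_n\psi^e_\alpha$.

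For $p<\infty$, consider couplings with first marginal $P_n$ and $p$-th power cost at most $\alpha^p$. By Hölder's inequality, the largest mean of $\langle\nabla\ell(z),z'-z\rangle$ is $\alpha V_n$. Integrating $e(z,r)\le r^p/(pt^{p-1})+t\psi^e_t(z)/q$ with $t=s\alpha$ gives

$$|\rho_n(\alpha)-V_n|\le\Phi(s,P_n\psi^e_{s\alpha}).$$

The right side tends to $s^{1-p}/p$ almost surely. Let $s\to\infty$. □

**Remark 2.** Corollary 1 contains Theorem 2(ii) of Gao et al. (2017). Their Hölder condition gives $e(z,r)\le h(z)r^{1+\kappa}$, and their argument uses $p\ge1+\kappa$ and $h\in L^{p/(p-1-\kappa)}(P)$. For $1+\kappa<p<\infty$,

$$hr^{1+\kappa}\le h^{(p-1)/(p-1-\kappa)}\,r+r^p,$$

which is (G) for $e$. The endpoints $p=1+\kappa$ and $p=\infty$ are immediate.

For $p=1$, the relevant quantity is the global slope, as observed by Gao et al. (2024). We record the resulting criterion for completeness.

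**Proposition 3 (Order one).** *Let $p=1$, and consider a single loss with $V<\infty$. Then (EQ) holds if and only if $m(z,r)\le Vr$ for $P$-almost every $z$ and all $r$.*

*Proof of Proposition 3.* Let $L\in[V,\infty]$ be the essential supremum of $\sup_{r>0}m(z,r)/r$. Almost surely, $V_n\to V$ and $\rho_n\le L$. For $c<L$, there is a rational $r>0$ such that $E=\{z:m(z,r)>cr\}$ has positive probability. If $\alpha\le rP_n(E)$, move a fraction $\alpha/(rP_n(E))$ of each atom in $E$ to a maximizer within distance $r$. This gives $\rho_n(\alpha)\ge c$. Hence $\rho_n(\alpha)\to L$ almost surely as $(n,\alpha)\to(\infty,0)$, and (EQ) means $L=V$. □

**Example 1 (ReLU networks).** Let $f_\beta$ be a ReLU network of any fixed architecture, with weights in a compact set. Let $z=(x,y)$ have any density. By Lemma 3(b), both $|y-f_\beta(x)|$ and $(y-f_\beta(x))^2$ satisfy (A).

The first loss is uniformly Lipschitz, so (G) holds for every $p>1$. The second has $m_\beta(z,r)\le C(1+\|z\|)r+Cr^2$, so (G) holds for $p\ge2$ if $P$ has a finite $q$-th moment. In these cases, the optimal values of the robust and regularized problems differ by $o(\alpha_n)$ almost surely. No bound on the mass near the kinks is needed.

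**Example 2 (Smoothness does not suffice).** Take $d=3$, $p=2$, the Euclidean norm and a standard Gaussian $P$. Let $E_k$ be disjoint unit cubes tending to infinity. Divide $E_k$ into cubes of side $\delta_k\le P(E_k)^{1/2}$. At each center, place a rescaled copy of a fixed smooth nonnegative bump, with height one and radius $r_k\le\delta_k/4$. Choose $r_k\le2^{-k}\delta_k^3$ so small that the bumps cover at most half the probability of $E_k$.

The resulting loss is bounded and $C^\infty$, and $V^2\le C\sum_k\delta_k^{-3}r_k<\infty$. However, $m(z,\delta_k)\ge1$ on the uncovered part of $E_k$. Condition (G) would force $S\ge1/\delta_k-\lambda\delta_k$ there, and hence $PS^2=\infty$. So (EQ) fails.

### 3.2. A Criterion for the Rate of Equivalence

A *rate* is a continuous nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$ and $\sup_t\omega(2t)/\omega(t)<\infty$. For a single loss, put

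$$J_\delta(z):=\sup_{0<t\le\delta}\frac{|\psi_t(z)-g(z)^q|}{\omega(t)}.$$

Since $t\psi_t$ is nondecreasing in $t$, countably many $t$ suffice, and $J_\delta$ is measurable.

**Theorem 2 (Criterion for a rate).** *Let $p\in(1,\infty]$ and $0<V<\infty$. Then*

$$\limsup_{(n,\alpha)\to(\infty,0)}\frac{|\rho_n(\alpha)-V_n|}{\omega(\alpha)}\tag{5}$$

*is almost surely finite if $PJ_\delta<\infty$ for some $\delta>0$. Otherwise it is almost surely infinite.*

*Proof of Theorem 2.* Suppose $PJ_\delta<\infty$, and let $K=PJ_\delta+1$. Almost surely, for large $n$,

$$|P_n\psi_t-V_n^q|\le K\omega(t)\qquad\text{for all }t\le\delta.\tag{6}$$

This settles $p=\infty$. For $p<\infty$, fix $s_1>qV^{1-q}$, and let $n$ be large and $\alpha$ small. For $s\ge s_1$, monotonicity of $t\psi_t$ and (6) give

$$\Phi(s,P_n\psi_{s\alpha})\ge s_1P_n\psi_{s_1\alpha}/q\ge V_n.$$

For $s\le s_1$,

$$|\Phi(s,P_n\psi_{s\alpha})-\Phi(s,V_n^q)|\le s_1K\omega(s_1\alpha)/q.$$

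The minimizer $V_n^{1-q}$ of $\Phi(\cdot,V_n^q)$ lies in the latter range. By (3), $|\rho_n(\alpha)-V_n|\le s_1K\omega(s_1\alpha)/q=O(\omega(\alpha))$.

Conversely, suppose (5) is finite with positive probability. Since $V_n\to V$, there is a deterministic integer $K$ such that, on an event of positive probability,

$$|\rho_n(\alpha)-V_n|\le K\omega(\alpha),\qquad\max\{\rho_n(\alpha),V_n\}\le K\qquad(n\ge K,\ \alpha\le1/K).$$

We claim that, on this event, $|P_n\psi_t-V_n^q|\le K'\omega(t)$ for all $n\ge K$ and $t\le\delta$, with deterministic $K'$ and $\delta$.

For $p=\infty$ this is immediate. For $p<\infty$, let $u_1=(2pK)^{q-1}$ and $\delta=1/(Ku_1)$. By Lemma 1(c), for $t\le\delta$ the supremum in (3) may be restricted to $u\le u_1$. The same holds in $V_n^q=q\sup_u\{uV_n-u^p/p\}$. Hence $|P_n\psi_t-V_n^q|\le qu_1K\omega(u_1t)$, which proves the claim.

Now

$$\psi_t(z_n)-g(z_n)^q=n(P_n\psi_t-V_n^q)-(n-1)(P_{n-1}\psi_t-V_{n-1}^q).$$

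So, with positive probability, $J_\delta(z_n)\le2K'n$ for all $n>K$. The second Borel–Cantelli lemma forces $PJ_\delta<\infty$. □

**Example 3 (Hölder gradients and kinks).** Let $\ell$ be $L$-Lipschitz and differentiable $P$-almost everywhere, with $V>0$. Put $c=(2pL)^{q-1}$ for $p<\infty$ and $c=1$ for $p=\infty$. Only displacements of size at most $ct$ matter in $\psi_t$, so

$$|\psi_t(z)-g(z)^q|\le\min\{q\,e(z,ct)/t,\ L^q\}.$$

If $e(z,r)\le h(z)r^{1+\kappa}$, the error in (1) is therefore $O(\alpha^{1+\kappa})$ as soon as $h\in L^1(P)$. This holds for every $p>1$.

Next, let $\Delta(z)$ be the distance to a closed set of kinks. Suppose that $P(\Delta\le r)\le Cr$, and that $e(z,r)\le Cr^2$ for $r<\Delta(z)$. Then

$$J_\delta\le C'\sup_{t\le\delta}\frac t{\omega(t)}+\frac{L^q\,\mathbf 1\{\Delta\le c\delta\}}{\omega(\Delta/c)}.$$

Both terms have finite mean if $\int_0^1dr/\omega(r)<\infty$. For the first, use $t/\omega(t)\le\int_0^tdr/\omega(r)$.

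This integral condition is sharp. For $\ell(z)=z_+$ and $P$ uniform on $[-1,1]$, we have $g(-x)=0$ and $\psi_t(-x)=(1-qx/t)_+$ for $x>0$. Hence $J_\delta(-x)\ge1/(2\omega(2qx))$ for small $x$.

Thus the error is $O(\alpha^2\log^{1+\eta}(1/\alpha))$ for every $\eta>0$, simultaneously for all small radii and with no additive term in $n$. In general, $\eta=0$ is impossible.

## 4. Application of the Equivalence to Sobolev Losses

We now ask how singular the gradient may be. Let $v:(0,1]\to(0,\infty)$ be nonincreasing, with

$$\int_0^1v(r)^q\,r^{d-1}\,dr<\infty.\tag{7}$$

Let $\mathcal F_v$ be the class of continuous $\ell\in W^{1,1}_{\rm loc}(\mathbb R^d)$ such that

$$|\{\|\nabla\ell\|_*>v(r)\}|\le r^d\qquad(0<r\le1).$$

In this section, the penalties $V_n$ and $V$ are computed from the weak gradient. Condition (7) ensures that $V<\infty$ whenever $P$ has a bounded density. Put $H(r):=\int_0^rv$.

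**Theorem 3 (Sobolev threshold).** *Let $p\in(1,\infty]$.*

*(i) Property (EQ) holds for each single loss $\ell\in\mathcal F_v$ and each $P$ with bounded density if and only if*

$$\int_0^1\Big(\frac{H(r)}r\Big)^q r^{d-1}\,dr<\infty.\tag{8}$$

*(ii) The convergence $\rho_n(\alpha_n)-V_n\to0$ in probability holds for all such $\ell$ and $P$ and all deterministic $\alpha_n\to0$ if and only if $H(1)<\infty$. The same condition is necessary and sufficient for*

$$\sup_{Q:\,W_p(Q,P)\le\alpha}\mathbb E_Q[\ell]=P\ell+\alpha V+o(\alpha)\tag{9}$$

*to hold for all such $\ell$ and $P$ with $P|\ell|<\infty$.*

**Remark 3.** The condition $H(1)<\infty$ is the Lorentz condition $L^{d,1}$ on the large values of the gradient. For $q>d$, Hardy's inequality bounds the integral in (8) by $(q/(q-d))^q$ times that in (7). For $q<d$, (8) is equivalent to $H(1)<\infty$. The theorem therefore reads as follows.

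| | In probability, deterministic radii | Almost surely, all random radii |
|---|---|---|
| $q>d$ | always | always |
| $q=d$ | $H(1)<\infty$ | $\int_0^1H(r)^d\,dr/r<\infty$ |
| $q<d$ | $H(1)<\infty$ | $H(1)<\infty$ |

**Example 4 (The critical dimension).** Let $q=d$ and $v(r)=r^{-1}\log^{-a}(e^a/r)$. Condition (7) holds exactly when $a>1/d$. Equivalence in probability holds throughout $\mathcal F_v$ exactly when $a>1$, and (EQ) holds exactly when $a>1+1/d$. For $d=1$, this gap parallels the $L\log L$ theorem for the maximal function (Stein 1969).

The proof of Theorem 3 rests on two propositions. In both, $\ell\in\mathcal F_v$ and $H(1)<\infty$, and constants depend only on $d$, $p$ and the norm. Define

$$N_\tau(E):=\int_\tau^\infty|E\cap\{\|\nabla\ell\|_*>\sigma\}|^{1/d}\,d\sigma.$$

Lemma 4 in the Appendix gives

$$|\ell(z')-\ell(z)|\le C_0\big(\tau R+N_\tau(B(z,R))\big)\qquad(\|z'-z\|\le R),\tag{10}$$

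$$\sum_jN_\tau(B_j)^d\le N_\tau(\mathbb R^d)^d\ \text{ for disjoint balls }B_j,\qquad N_{v(r)}(\mathbb R^d)\le H(r).\tag{11}$$

We also use Vitali's covering lemma. A family of balls with bounded positive radii has a countable disjoint subfamily such that every ball meets a selected ball of at least half its radius.

**Proposition 4 (Bound on the maximal slope).** *Let $M(z):=\sup_{z'\ne z}|\ell(z')-\ell(z)|/\|z'-z\|$. Then*

$$|\{M>2C_0H(r)/r\}|\le C_1r^d\qquad(0<r\le1).$$

*Proof of Proposition 4.* Take $\tau=v(r)\le H(r)/r$. If $M(z)>2C_0H(r)/r$, then (10) gives a radius $R$ with $N_\tau(B(z,R))>RH(r)/r$. By (11), $R<r$. Select disjoint balls $B_j$, with radii $R_j$, by Vitali's lemma. The set in question has measure at most

$$C_1\sum_jR_j^d\le C_1\Big(\frac r{H(r)}\Big)^d\sum_jN_\tau(B_j)^d\le C_1r^d.\qquad\square$$

When $q=d$, the function $M^q$ need not be integrable. The next bound, which holds separately for each $t$, replaces it.

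**Proposition 5 (Uniform integrability).** *If $q=d$, then for all $t>0$ and $\tau\ge v(1)$,*

$$\int_{\mathbb R^d}(\psi_t-C\tau^q)_+\,dz\le C\,N_\tau(\mathbb R^d)^d.$$

*Proof of Proposition 5.* If $d=1$, then $p=\infty$ and $N_\tau(E)=\int_E(\|\nabla\ell\|_*-\tau)_+$. By (10), $\psi_t(z)\le C_0\tau+C_0N_\tau(B(z,t))/t$, and Fubini's theorem gives the result.

Let $d\ge2$, so that $p=d/(d-1)$. Let $R(z)$ be the largest $R\ge0$ with

$$C_0N_\tau(B(z,R))\ge\frac{R^p}{2p\,t^{p-1}}.$$

The left side is continuous in $R$ and uniformly bounded. Hence $R(z)$ exists, is bounded in $z$, and gives equality. By (10),

$$\frac{m(z,tu)}t-\frac{u^p}p\le\Big[C_0\tau u-\frac{u^p}{2p}\Big]+\frac1t\Big[C_0N_\tau(B(z,tu))-\frac{(tu)^p}{2p\,t^{p-1}}\Big].$$

The second bracket is negative for $tu>R(z)$, and is at most $R(z)^p/(2pt^{p-1})$ otherwise. Thus $\psi_t(z)\le C\tau^q+C(R(z)/t)^p$.

Apply Vitali's lemma to the balls $B(z,R(z))$ with $R(z)>0$, obtaining disjoint balls $B_j=B(x_j,R_j)$. Then $R(z)^p\le\sum_j(2R_j)^p\,\mathbf 1_{B(x_j,3R_j)}(z)$. Since $p+d=pd$ and $(p-1)d=p$,

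$$\int(\psi_t-C\tau^q)_+\,dz\le C't^{-p}\sum_jR_j^{p+d}=C'\sum_j\Big(\frac{R_j^p}{t^{p-1}}\Big)^d=C''\sum_jN_\tau(B_j)^d.$$

Now use (11). □

*Proof of Theorem 3.* **Sufficiency in (i).** Condition (8) implies $H(1)<\infty$. Whenever $H(1)<\infty$, Proposition 4 shows that $M<\infty$ almost everywhere. By Stepanov's theorem, a function is differentiable at almost every point where its difference quotients are bounded. So $g=\|\nabla\ell\|_*$ almost everywhere, and (A) holds.

Proposition 4 also says that the decreasing rearrangement of $M$ satisfies $M^*(C_1r^d)\le2C_0H(r)/r$. If the density of $P$ is bounded by $K$, then

$$PM^q\le(2C_0H(1))^q+K\int_0^{C_1}M^*(s)^q\,ds<\infty$$

by (8). Thus (G) holds with $S=M$, and Theorem 1 applies.

**Sufficiency in (ii).** Let $H(1)<\infty$. As in Proposition 1, $\psi_t\to g^q$ wherever $M$ is finite and $\ell$ is differentiable. The family $(\psi_t)$ is uniformly integrable under $P$. For $q\ne d$, this follows from $\psi_t\le M^q$ and Remark 3. For $q=d$, it follows from Proposition 5, because $N_\tau(\mathbb R^d)\to0$ as $\tau\to\infty$. Hence $\psi_t\to g^q$ in $L^1(P)$.

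For deterministic $\alpha_n\to0$ and fixed $s$,

$$\mathbb E\,|P_n\psi_{s\alpha_n}-V_n^q|\le P|\psi_{s\alpha_n}-g^q|\to0.$$

Lemma 1(b) and (2) now give $(\rho_n(\alpha_n)-V)_+\to0$ in probability. Proposition 2 supplies the matching lower bound.

For (9), integrate $m(z,r)\le r^p/(pt^{p-1})+t\psi_t(z)/q$ over a coupling, with $t=s\alpha$. This bounds the normalized gain by $\Phi(s,P\psi_{s\alpha})$. For $p=\infty$ the bound is $P\psi_\alpha$. The limit superior is therefore at most $V$. The proof of Proposition 2 gives the lower bound with $P$ in place of $P_n$, using a Borel selection of maximizers over the balls $B(z,\alpha u(z))$.

**Necessity of (8) when $H(1)<\infty$.** Choose $c$ so that $|B(0,c)|=1$, and write $\nu(z)=\|z\|/c$. Then $|\{\nu<r\}|=r^d$. Let $P$ be uniform on $\{\nu<1\}$, and put

$$\ell(z)=c\,\big[H(1)-H(\min\{\nu(z),1\})\big].$$

This loss is continuous. Its weak gradient has norm $v(\nu(z))\mathbf 1\{\nu(z)<1\}$, so $\ell\in\mathcal F_v$.

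Moving $z$ to the origin gives $m(z,\|z\|)\ge\|z\|\,H(\nu(z))/\nu(z)$ for $0<\nu(z)<1$. Condition (G) would force $S\ge H(\nu)/\nu-1$ near the origin. If (8) fails, this is not in $L^q(P)$. Since $V<\infty$, Theorem 1(ii) shows that (EQ) fails.

**Necessity of $H(1)<\infty$.** Suppose $H(1)=\infty$. Choose disjoint intervals $I_k\subset(0,4^{-k})$, each bounded away from zero, with $\int_{I_k}v=k$. Define the Lipschitz spikes

$$\varphi_k(z):=c\,2^{-k}\int_{I_k\cap(2^k\nu(z),\infty)}v(r)\,dr,$$

which have height $ck2^{-k}$. Let $G_k=2^{-k}\mathbb Z^d\cap[0,1)^d$, and put

$$\ell(z):=\sup_{k\ge1}\max_{x\in G_k}\varphi_k(z-x),\qquad w(z):=\sup_{k\ge1}\max_{x\in G_k}\|\nabla\varphi_k(z-x)\|_*.$$

The gradient of $\varphi_k$ has norm $v(2^k\nu)$ where $2^k\nu\in I_k$, and vanishes almost everywhere else. Since $G_k$ has $2^{kd}$ points and the intervals are disjoint,

$$|\{w>v(r)\}|\le\sum_k d\int_{I_k\cap(0,r)}s^{d-1}\,ds\le r^d.$$

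The spikes have total support of measure at most $\sum_k4^{-kd}\le1/3$. Hence $w$ is integrable, by (7).

The maxima over $k\le K$ are Lipschitz, have gradient norms at most $w$, and converge uniformly to $\ell$. By weak compactness in $L^1$, $\ell$ is a continuous $W^{1,1}$ function with $\|\nabla\ell\|_*\le w$. So $\ell\in\mathcal F_v$.

Let $P$ be uniform on $[0,1)^d$. The set $E=\{z\in[0,1)^d:\ell(z)=0\}$ has probability at least $2/3$. On $E$ we have $m(z,C2^{-k})\ge ck2^{-k}$ for every $k$, so $m(z,\alpha)/\alpha\to\infty$ uniformly on $E$. Moving every point by at most $\alpha$ shows that $\rho_n(\alpha)\to\infty$ almost surely as $(n,\alpha)\to(\infty,0)$. The normalized gain around $P$ diverges in the same way. Since $V<\infty$, all three forms of the equivalence fail. □

## 5. Concluding Remarks

Under the pointwise assumption (A), the one-sided condition (G) decides whether Wasserstein robustness is almost surely equivalent to a bounded gradient penalty. The same approach gives exact criteria for rates and for Sobolev classes.

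Two limitations remain. When $V=\infty$, Corollary 1 gives only a sufficient condition. Our results are also asymptotic, so they do not replace the finite-sample bounds available under stronger assumptions.

## Appendix A: Auxiliary Results

**Lemma 3.** *Let $P$ be absolutely continuous. Then (A) holds in each of the following cases.*

*(a) There is a single loss, and $g<\infty$ $P$-almost everywhere.*

*(b) The loss is built from the coordinates of $z$ by finitely many pairwise maxima and compositions with functions $F(\beta,y)$, $y\in\mathbb R^k$, for which $F$ and $\nabla_yF$ are jointly continuous.*

*Proof of Lemma 3.* (a) We use a one-sided form of Stepanov's argument. The closed sets $E_k=\{z:m(z,r)\le kr\text{ for all }r\le1/k\}$ cover $\{g<\infty\}$. Cover $E_k$ by countably many closed subsets $E$ of diameter at most $1/k$. On each $E$ the loss is $k$-Lipschitz, so it has a Lipschitz extension $f$ to $\mathbb R^d$.

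At almost every $z\in E$, the function $f$ is differentiable and $E$ has density one. For $z'\to z$, there are then points $z''\in E$ with $\|z''-z'\|=o(\|z'-z\|)$. They satisfy

$$\ell(z'')=\ell(z)+\langle\nabla f(z),z'-z\rangle+o(\|z'-z\|),\qquad\ell(z')\le\ell(z'')+k\|z'-z''\|.$$

The first relation gives $\liminf_{r\downarrow0}m(z,r)/r\ge\|\nabla f(z)\|_*$. The two together give the matching bound on the limit superior.

(b) We prove a stronger property by induction on the construction. For each intermediate function $f$, each $\beta$ and almost every $z$, there is a vector $a$ such that the Lipschitz constant of $f_{\beta'}-\langle a,\cdot\rangle$ on $B(z,r)$ tends to zero as $(\beta',r)\to(\beta,0)$. Necessarily $a=\nabla f_\beta(z)$, and the property implies (A).

Coordinates have this property. Composition with $F$ preserves it, by the mean value theorem and joint continuity.

Consider $\max\{f,\tilde f\}$. Where $f_\beta(z)\ne\tilde f_\beta(z)$, the maximum equals one of the two functions near $(\beta,z)$. At almost every point of $\{f_\beta=\tilde f_\beta\}$, that set has density one, so the two gradients agree. Subtract their common linear function, and note that the maximum of two $\eta$-Lipschitz functions is $\eta$-Lipschitz. □

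**Lemma 4.** *Every $\ell\in\mathcal F_v$ satisfies (10) and (11) for all $\tau>0$ and $r\in(0,1]$.*

*Proof of Lemma 4.* Let $B=B(z,R)$, let $\ell_B$ be the mean of $\ell$ on $B$, and put $E_\sigma=\{\|\nabla\ell\|_*>\sigma\}$. For $\ell\in W^{1,1}(B)$ and almost every $x\in B$, Lemma 7.16 of Gilbarg and Trudinger (2001) gives

$$|\ell(x)-\ell_B|\le C\int_B\|x-y\|^{1-d}\,\|\nabla\ell(y)\|_*\,dy.$$

Comparison with a ball centered at $x$ shows that $\int_E\|x-y\|^{1-d}dy\le C|E|^{1/d}$ for every measurable $E$. By the layer-cake formula,

$$|\ell(x)-\ell_B|\le C'\int_0^\infty|B\cap E_\sigma|^{1/d}\,d\sigma\le C''\big(\tau R+N_\tau(B)\big).$$

Continuity extends this to all $x\in B$, which proves (10).

For disjoint balls, Minkowski's integral inequality gives

$$\Big(\sum_jN_\tau(B_j)^d\Big)^{1/d}\le\int_\tau^\infty\Big(\sum_j|B_j\cap E_\sigma|\Big)^{1/d}d\sigma\le N_\tau(\mathbb R^d).$$

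Finally, for $\sigma\ge v(r)$,

$$|E_\sigma|^{1/d}\le\inf\{s\in(0,r]:v(s)\le\sigma\}=|\{s\in(0,r]:v(s)>\sigma\}|.$$

Integrating in $\sigma$ gives $N_{v(r)}(\mathbb R^d)\le H(r)$. □
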